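# Exact Ratios for the Loss and the Witness Potentials of k-Restricted Steiner Trees

Claude

*Autonomous unpublished manuscript*

**Abstract**

Karpinski and Zelikovsky accept a full Steiner tree when its gain exceeds its loss. We ask how long the minimum spanning tree can be, relative to the optimum, when no tree with at most $k$ terminals is acceptable. We find the exact answer in graphs for every $k$. It is $13/7$ for $k=4$, and $\frac32+(\frac12+o(1))/\log_2k$ for large $k$. More generally, we extend the Borchers–Du theorem to every nondecreasing concave function of the edge loads in a witness tree. For every $k$, this also determines, up to the stopping tolerance, the performance ratio of a variant of the Traub–Zenklusen local search started from the minimum spanning tree. That ratio is below $5/3$ from $k=7$ on.

## 1 Introduction

Let $S$ be a set of *terminals* in a finite metric space $(V,d)$, such as the shortest-path metric of a graph. A Steiner tree is a tree in $V$ containing $S$. We write $s$ for the length of a shortest Steiner tree and $mst$ for the length of a minimum spanning tree (MST) of $S$. Always $mst\le 2s$. The *performance ratio* of a heuristic is the supremum of its output length divided by $s$.

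Most heuristics with ratio below 2 build their output from *$k$-trees*, which join at most $k$ terminals each. Since they enumerate $k$-tuples, only small values of $k$ are practical [2]. Borchers and Du [3] found the exact price of this restriction. Put
$$\lambda(k)=q+k'/2^q\qquad\text{for } k=2^q+k',\quad 0\le k'<2^q .$$
The worst-case ratio between the shortest tree made of $k$-trees and $s$ is $1+1/\lambda(k)$.

Karpinski and Zelikovsky [9] introduced the *loss* of a $k$-tree, the cost of attaching its Steiner points to terminals. Their heuristic first accepts trees whose gain exceeds their loss, and then calls the heuristic of Berman and Ramaiyer [1]. Its analysis depends on the number
$$t^k=\sup\{mst/s:\ \text{no $k$-tree has gain larger than its loss}\}.$$
They proved $t^4\le 15/8$ and announced this bound as tight. Their general estimate, together with [3], gives $t^k\le\frac32(1+1/\lambda(k))$. The loss later led to the ratios 1.598 [7] and 1.55 [12].

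Byrka, Grandoni, Rothvoß and Sanità [4] reached $\ln4+\epsilon$ by charging each edge the harmonic number of its load in a *witness tree*; see also [5]. Traub and Zenklusen [13] obtained the same ratio by local search. With $k$-trees, these analyses give $(1+1/\lambda(k))\ln4$. Hyatt-Denesik, Jabal Ameli and Sanità [8] isolated the constant $\gamma$, the worst-case harmonic charge per unit length under the best witness tree, and left it between $991/732$ and $\ln 4$. Recently the ratio was lowered to $\ln4-3\cdot10^{-6}$ [6] and to 1.288 [10]. Both analyses use very large groups of terminals, and we do not improve their ratios.

The two product bounds above arise by first cutting the optimal tree into $k$-trees and then charging each piece. Here we optimize both operations together and obtain the exact worst case, for every $k$ and every nondecreasing concave charge. The constant charge gives the Borchers–Du theorem. Two other charges give the following.

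* We obtain a formula for $t^k$. In particular $t^4=13/7$, so $15/8$ is not tight.
* We determine, up to its stopping tolerance, the performance ratio of harmonic local search with $k$-trees, when it starts from the MST and charges each candidate its actual potential. The ratio is $7/4$ for $k=4$ and $1.565$ for $k=16$. From $k=7$ on it is below the ratio $5/3$ that Prömel and Steger [11] approach with 3-trees. The product bound needs $k=32$ for this.
* We prove $\gamma=\ln4$.

Section 2 recalls gain and loss and expresses the loss through witness trees. Sections 3 and 4 prove matching upper and lower bounds. Sections 5 and 6 apply them to the loss and to local search.

## 2 Loss and Witness Trees

A tree is *full* if its leaves are terminals and its inner vertices are nonterminals of degree at least 3. A *$k$-tree* is a full tree with at least 2 and at most $k$ leaves. A *$k$-restricted Steiner tree* is a family of $k$-trees that forms a tree spanning $S$ when each member gets its own copies of its inner vertices. It has fewer than $|S|$ members.

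Let $M$ be a spanning tree of $S$ with nonnegative weights. For nonempty $z\subseteq S$, let $\mathrm{drop}_M(z)$ be the decrease of the minimum spanning tree weight when $z$ is contracted in $M$. Thus $\mathrm{drop}_M(S)$ is the weight of $M$. We omit the subscript when $M$ is the MST.

The *gain* of a full tree $\tau$ with leaf set $z$ is $g(\tau)=\mathrm{drop}(z)-d(\tau)$. Its *loss* $l(\tau)$ is the least length of a forest in $\tau$ that connects every inner vertex to a leaf.

Let $n_x(z)$ count the components that meet $z$ after all edges of weight greater than $x$ are deleted from $M$. Kruskal's algorithm gives
$$\mathrm{drop}_M(z)=\int_0^\infty (n_x(z)-1)\,dx. \tag{1}$$
The next fact is standard.

**Lemma 1** *If $z_1,\dots,z_q$ form a connected hypergraph whose union contains $z$, then $\mathrm{drop}_M(z)\le\sum_i\mathrm{drop}_M(z_i)$.*

**Proof.** The function $n_x-1$ is monotone, and it is subadditive on intersecting sets. Apply induction and (1). ◇

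A *load function* is a nondecreasing concave function $\varphi$ on the nonnegative integers with $\varphi(0)=0$ and $\varphi(1)=1$. It is subadditive, and its increments $\delta_i=\varphi(i+1)-\varphi(i)$ satisfy $1=\delta_0\ge\delta_1\ge\dots\ge0$.

Let $\tau$ be any tree with nonnegative edge lengths. A *witness tree* [4] is a spanning tree $W$ on the leaves of $\tau$. We call its edges *links*. The *load* $w(e)$ of an edge $e$ of $\tau$ is the number of links whose ends $e$ separates. Define the *potential*
$$\Phi(\tau,W)=\sum_e\varphi(w(e))\,d(e),\qquad \Phi(\tau)=\min_W\Phi(\tau,W).$$
As $\varphi$ is nondecreasing, the minimum stays the same if $W$ ranges over all connected multigraphs on the leaves. Subdividing an edge does not change $\Phi$.

**Lemma 2** *If $\varphi(w)=\min\{w,2\}$, then $\Phi(\tau)=d(\tau)+l(\tau)$ for every full tree $\tau$.*

**Proof.** All loads are positive. Hence $\Phi(\tau,W)-d(\tau)$ is the total length of the edges of load at least 2.

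Take an inclusion-minimal forest $F$ attaining the loss. Each of its components contains exactly one leaf. Contracting $F$, as in [12], turns $\tau$ into a witness tree under which all edges outside $F$ have load 1. So $\Phi(\tau)\le d(\tau)+l(\tau)$.

Conversely, fix $W$ and delete from $\tau$ the edges of load 1. Suppose that some remaining component contains no leaf of $\tau$. At least three branches of $\tau$ hang from this component, and exactly one link leaves each branch. These links form a matching on the branches, so $W$ is disconnected, a contradiction. Thus the edges of load at least 2 connect every inner vertex to a leaf. ◇

We will use the witness trees of [4]. Let $\tau$ be a rooted binary tree, in which the root and all other inner vertices have two children. A *marking* calls one child of each inner vertex *heavy* and the other *light*. The *representative* of a vertex is the leaf reached from it through heavy children. For each inner vertex, link the representatives of its two children. These links form a witness tree $W$.

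A marking gives each vertex an *address* in $\{0,1\}^*$, where 0 denotes a heavy step from the root and 1 a light step. Define the *rank* of a word by
$$r(\emptyset)=0,\qquad r(v0)=r(v)+1,\qquad r(v1)=1 .$$
The rank $r(u)$ of a vertex is the rank of its address. For an inner vertex $u$, let $P_0(u)$ and $P_1(u)$ be the lengths of the paths from $u$ to the representatives of its heavy and light child. Then
$$\Phi(\tau,W)=\sum_{u\text{ inner}}\bigl(P_1(u)+\delta_{r(u)}P_0(u)\bigr). \tag{2}$$
To see this, insert the links from the root downwards. Just before the link of $u$ is inserted, its light path has load 0 and its heavy path has load $r(u)$ throughout.

## 3 Cutting a Tree by a Pattern

The *weight* of a word $v$ is $2^{-|v|}$. A *pattern* is a finite nonempty set $Z\subset\{0,1\}^*$ closed under taking prefixes. Put
$$D(Z)=\sum_{v\in Z}2^{-|v|},\qquad C(Z)=\sum_{v\in Z}2^{-|v|}\delta_{r(v)},$$
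and for $k\ge2$ define
$$\rho_k(\varphi)=1+\min\left\{\frac{C(Z)}{D(Z)}:\ Z\text{ a pattern},\ |Z|\le k-1\right\}. \tag{3}$$
The pattern $\{\emptyset\}$ shows that $\rho_k(\varphi)\le2$.

**Theorem 1** *For every load function $\varphi$ and every $k\ge2$, every instance has a $k$-restricted Steiner tree whose members have total potential at most $\rho_k(\varphi)\,s$.*

**Proof.** Let $Z$ attain (3), and write $\rho=\rho_k(\varphi)$. It suffices to treat one full component $T$ of a shortest Steiner tree. Make $T$ a rooted binary tree by placing a root $o$ inside an edge and splitting vertices of large degree with edges of length zero. As in [3], we cut $T$ at some inner vertices and join the cut points to leaves. The pattern decides where to cut.

Let $\bar P(u)$ be the expected length of a path that descends from $u$ to a leaf through uniformly random children. This is the average path cost of [9]. If $u$ has children $u',u''$, then
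$$2\bar P(u)=d(u,u')+d(u,u'')+\bar P(u')+\bar P(u'').$$
Summing over inner vertices gives
$$\bar P(o)+\sum_{u\text{ inner}}\bar P(u)=d(T). \tag{4}$$

Choose a uniformly random marking of $T$. Independently, give $o$ a *state* $\sigma(o)\in Z$ with distribution $\pi(v)=2^{-|v|}/D(Z)$. If a vertex has state $v$, its heavy and light children get states $v0$ and $v1$, except that a word outside $Z$ is replaced by $\emptyset$.

The state of every vertex has distribution $\pi$. Indeed, if this holds for its parent, the vertex gets each nonempty word $vb\in Z$ with probability $\pi(v)/2=\pi(vb)$, and gets $\emptyset$ otherwise. Moreover, $\sigma(u)$ is independent of the choices of heavy children at $u$ and below it. Therefore
$$\mathbb E\bigl[P_1(u)+\delta_{r(\sigma(u))}P_0(u)\bigr]=\rho\,\bar P(u). \tag{5}$$

Call $o$ and all inner vertices of state $\emptyset$ *heads*. Assign each inner vertex to the nearest head at or above it. The vertices assigned to one head form a *piece*. They have distinct states, so there are at most $k-1$ of them.

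Whenever a vertex of a piece has a child outside the piece, attach the path to the representative of that child and regard it as one edge. The piece becomes a marked binary tree with at most $k$ leaves. Its inner vertices have the same links and the same values $P_0,P_1$ as in $T$. The witness trees of the pieces thus partition the witness tree of $T$.

Undoing the binary transformation and shortcutting vertices of degree 2 turns each piece into a $k$-tree without increasing its potential. Together these form a $k$-restricted Steiner tree on the leaves of $T$.

We now apply (2) to each piece. If its head has state $\emptyset$, then addresses within the piece equal states. In the piece of $o$, the state of a vertex is $\sigma(o)$ followed by its address. These two words have the same rank whenever the address contains a 1.

The remaining vertices of that piece form a heavy path $u_0=o,u_1,\dots,u_j$. Put $a=r(\sigma(o))$. Then $u_i$ has rank $i$, while its state has rank $a+i$. Using the ranks of states in (2) therefore underestimates the total by
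$$\sum_{i=0}^j(\delta_i-\delta_{a+i})P_0(u_i)\le\bigl(\varphi(j+1)+\varphi(a)-\varphi(a+j+1)\bigr)P_0(o)\le\varphi(a)P_0(o).$$

A fixed child of $o$ also has state distribution $\pi$, and replacing a word by $\emptyset$ cannot raise its rank. Hence
$$\mathbb E\varphi(a)\le\tfrac12\mathbb E\varphi(a+1)+\tfrac12=\tfrac12\mathbb E\varphi(a)+\tfrac12\rho ,$$
so $\mathbb E\varphi(a)\le\rho$. Since $a$ is independent of the marking, (5) and (4) bound the expected total potential by
$$\rho\sum_{u\text{ inner}}\bar P(u)+\rho\bar P(o)=\rho\,d(T).\qquad ◇$$

Applying Lemma 1 to the leaf sets of this tree, we obtain

**Corollary 1** *Let $M$ be a spanning tree of $S$ with nonnegative weights, and let $\eta\ge0$. If $\mathrm{drop}_M(z)\le\Phi(\tau)+\eta$ for every $k$-tree $\tau$ with leaf set $z$, then $M$ has weight at most $\rho_k(\varphi)s+\eta|S|$.* ◇

## 4 The Worst Instances

A rooted binary tree is *steep* if its vertices have heights $h(u)\ge0$ such that leaves have height 0, each child has at most half the height of its parent, and each edge has length equal to the difference of the heights of its ends. Write $h(\tau)$ for the sum of all heights.

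The next lemma covers arbitrary witness trees. Related exchange arguments were used in [8] to show that optimal harmonic witness trees can be taken laminar.

**Lemma 3** *If $\tau$ is steep and has at most $k$ leaves, then $\Phi(\tau)\ge\rho_k(\varphi)\,h(\tau)$.*

**Proof.** We first restrict the witness tree.

**Claim 1** *Some optimal witness tree of $\tau$ comes from a marking.*

**Proof.** Start with any optimal $W$, and let $L(u)$ be the set of leaves at or below $u$. Call a nonroot vertex $u$ *settled* if $W$ is connected on $L(u)$ and all links leaving $L(u)$ have the same end in $L(u)$. This end is the *port* of $u$. Leaves are settled. We settle the other nonroot vertices, children first, without increasing the potential.

Let $u$ have settled children $u_1,u_2$ with ports $a_1,a_2$. Let $w_i$ be the load of $uu_i$, and let $w$ be the load of the edge above $u$.

Keep the links inside $L(u_i)$ fixed. Below $u$, the $w_i$ other links at $a_i$ use, on the side of $u_i$, exactly the path from $a_i$ to $u$. This path has length $h(u)$. So the contribution of $uu_i$ and the edges below it is a concave function $f_i(w_i)$ with
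$$f_i(x+1)-f_i(x)\le\delta_x\,h(u). \tag{6}$$

*Case 1: $a_1a_2$ is a link.* Then $w_1+w_2=w+2$. Reattach all links leaving $L(u)$ to $a_1$, or all of them to $a_2$. Either choice gives a tree. The pair $(w_1,w_2)$ becomes $(w+1,1)$ or $(1,w+1)$, and no load outside the subtree of $u$ changes. By concavity, one choice does not increase the potential.

*Case 2: $a_1a_2$ is not a link.* Then no link joins $L(u_1)$ to $L(u_2)$, so $w_1+w_2=w$ with $w_1,w_2\ge1$. Add $a_1a_2$, and delete from the resulting cycle a link leaving $L(u)$. Reattach the other $w-1$ links leaving $L(u)$ all to $a_1$ or all to $a_2$. The pair $(w_1,w_2)$ becomes $(w,1)$ or $(1,w)$.

By concavity, one of the pairs $(w-1,1)$ and $(1,w-1)$ costs at most $f_1(w_1)+f_2(w_2)$. By (6), the corresponding choice raises the potential below $u$ by at most $\delta_{w-1}h(u)$. The edge above $u$ has length at least $h(u)$, and its load falls from $w$ to $w-1$. This pays for the increase. No other load rises.

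In both cases $u$ becomes settled. A vertex $u'$ processed earlier stays settled, because the links inside $L(u')$ are untouched and every changed link meets $L(u')$, if at all, in its port.

Finally, at each nonroot inner vertex, call heavy the child containing its port. Choose either child at the root. Ports are now representatives. Since $W$ is connected on each $L(u)$, it links the ports of the two children of $u$. Thus $W$ is the witness tree of this marking. ◇

Take such a marking and identify vertices with their addresses. Since $P_0(u)=P_1(u)=h(u)$, formula (2) gives
$$\Phi(\tau)=h(\tau)+\sum_u\delta_{r(u)}h(u).$$
The quantity $2^{|u|}h(u)$ does not increase from parent to child. For $y>0$, the set $Z_y=\{u:2^{|u|}h(u)>y\}$ is therefore empty or a pattern with at most $k-1$ words. Hence
$$\sum_u\delta_{r(u)}h(u)=\int_0^\infty C(Z_y)\,dy\ge(\rho_k(\varphi)-1)\int_0^\infty D(Z_y)\,dy=(\rho_k(\varphi)-1)h(\tau).\qquad ◇$$

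**Theorem 2** *For every load function $\varphi$, every $k\ge2$ and every $n\ge1$, there is an instance with $mst\ge\frac n{n+1}\rho_k(\varphi)s$ in which $\mathrm{drop}(z)\le\Phi(\tau)$ for every $k$-tree $\tau$ with leaf set $z$.*

**Proof.** Write $\rho=\rho_k(\varphi)$. We start from the tree of Borchers and Du. Let $T_n$ be the complete binary tree of depth $n$, with height $2^{-i}$ at depth $i<n$ and height 0 at the leaves. It is steep, $h(T_n)=n$, and $d(T_n)=n+1$ by (4). Its leaves are the terminals.

Form a graph $G_n$ by adding, for each pair of terminals $a,b$, a *short edge* of length $\rho\,h(a\wedge b)$, where $a\wedge b$ is their lowest common ancestor. These lengths form an ultrametric and do not exceed the tree distances $2h(a\wedge b)$. They are therefore the distances between terminals in $G_n$.

For $z\subseteq S$ with $|z|\ge2$, let $T[z]$ be the steep tree that $z$ spans in $T_n$. Its inner vertices are the lowest common ancestors of pairs in $z$. Exactly $n_x(z)-1$ of them satisfy $\rho\,h(u)>x$. By (1),
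$$\mathrm{drop}(z)=\rho\,h(T[z]). \tag{7}$$
In particular $mst=\rho n$, while $s\le n+1$.

Now replace every edge of a $k$-tree by a shortest path in $G_n$. We obtain a tree $\tau$ with at most $k$ leaves and a map $\mu:\tau\to G_n$ that takes leaves to terminals and edges to edges of the same length. Let $z$ be the image of the leaves. We prove $\Phi(\tau)\ge\mathrm{drop}(z)$ for all such pairs $(\tau,\mu)$, injective or not, by induction on the number of edges. The case $|z|=1$ is trivial. Let $W$ be an optimal witness tree of $\tau$.

*Case 1: some inner vertex $x$ is mapped to a terminal.* Split $\tau$ at $x$ into branches $\tau_i$, each having $x$ as a leaf. Each has fewer edges and at most $k$ leaves. In $W$, identify all leaves outside $\tau_i$ with $x$. This gives a connected multigraph on the leaves of $\tau_i$ and preserves the loads in $\tau_i$. Hence $\Phi(\tau)\ge\sum_i\Phi(\tau_i)$. The images of the leaf sets of the branches cover $z$ and all contain $\mu(x)$. The induction hypothesis and Lemma 1 give the inequality.

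*Case 2: no inner vertex is mapped to a terminal.* If an edge is mapped to a short edge, it is all of $\tau$, and equality holds by (7). Otherwise $\mu$ maps $\tau$ into $T_n$. The image of $W$ is a connected multigraph on $z$, which puts loads $w'$ on $T_n$. If an edge $e$ separates the images of the ends of a link, then the path of that link in $\tau$ contains an edge of $\mu^{-1}(e)$. Thus $w'(e)\le\sum_{f\in\mu^{-1}(e)}w(f)$, and so
$$\varphi(w'(e))\le\sum_{f\in\mu^{-1}(e)}\varphi(w(f)).$$
Multiplying by the length of $e$ and summing gives $\Phi(\tau)\ge\Phi(T[z])$. Lemma 3 and (7) finish the proof. ◇

By Lemma 1, every $k$-restricted Steiner tree in $G_n$ has total potential at least $mst$. So *the constant $\rho_k(\varphi)$ is best possible in both Theorem 1 and Corollary 1.*

The $k-1$ shortest words have total weight $\lambda(k)$. For $\varphi(w)=\min\{w,1\}$ we have $C(Z)=1$, and we recover the ratio $1+1/\lambda(k)$ of [3]. For general $\varphi$, put
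$$\bar\delta=\sum_{i\ge1}2^{-i}\delta_i,\qquad \rho_\infty=1+\bar\delta .$$
The next theorem shows that the error $1/\lambda(k)$ need only be added to $\rho_\infty$, and that asymptotically only a fraction $2-\rho_\infty$ of it is incurred.

**Theorem 3** *For every load function and every $k\ge2$,*
$$\rho_\infty+\frac{2-\rho_\infty}{\lambda(k)}\le\rho_k(\varphi)\le\rho_\infty+\frac1{\lambda(k)}.$$
*As $k\to\infty$, we have $\rho_k(\varphi)=\rho_\infty+(2-\rho_\infty+o(1))/\log_2k$.*

**Proof.** The nonempty words split into *chains* $v,v0,v00,\dots$ with $r(v)=1$. The ranks along a chain are $1,2,3,\dots$, and a pattern meets each chain in an initial *segment*. A segment of $j\ge1$ words whose first word has weight $y$ contributes
$$2y\sum_{i=1}^{j}2^{-i}(\delta_i-\bar\delta)=2y\sum_{i>j}2^{-i}(\bar\delta-\delta_i)$$
to $C(Z)-\bar\delta D(Z)$. The left side is nonnegative because the $\delta_i$ do not increase. The right side is at most $\bar\delta$ times the weight of the last word of the segment. If $B(Z)$ is the total weight of these last words, then
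$$1-\bar\delta\le C(Z)-\bar\delta D(Z)\le1-\bar\delta+\bar\delta B(Z). \tag{8}$$
The lower bound follows from $D(Z)\le\lambda(k)$.

For the upper bound take the $k-1$ shortest words, breaking ties lexicographically. Then $D(Z)=\lambda(k)$. No last word has a child in $Z$, so $B(Z)\le1$ by Kraft's inequality.

For large $k$, put $j=\lceil\log_2k\rceil$ and $q=\lfloor\log_2(k/(j+2))\rfloor$. Take all words of length at most $q$, and extend those of length $q$ by up to $j$ zeros. This pattern has $2^q(j+2)-1\le k-1$ words. It satisfies $B(Z)=2^{-j}$ and $D(Z)\ge q=(1-o(1))\log_2k$. Now (8) matches the lower bound asymptotically. ◇

## 5 Gain versus Loss in Graphs and in the Rectilinear Plane

In this section $\varphi(w)=\min\{w,2\}$. By Lemma 2, the condition $g(\tau)\le l(\tau)$ is the same as $\mathrm{drop}(z)\le\Phi(\tau)$. Corollary 1 and Theorem 2 give $t^k=\rho_k(\varphi)$. In particular $t^2=t^3=2$.

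**Theorem 4** *Let $k\ge4$. For an integer $m$ with $1\le m\le k/2$, put $q=\lfloor\log_2m\rfloor$ and write $k-2^{q+1}=jm+b$ with $0\le b<m$. In graphs,*
$$t^k=1+\min_{1\le m\le k/2}\ \frac{3+\lambda(m)}{4+2\lambda(m)-(2m-b)2^{-q-j}} .$$
*Moreover, $t^k=\frac32+(\frac12+o(1))/\log_2k$.*

**Proof.** The last statement is Theorem 3 with $\bar\delta=\frac12$. For the formula, note that $C(Z)-1$ is the total weight of the first words of the segments of $Z$.

Order the chains by the lengths of their first words. Two chains start at length 1, and $2^{i-1}$ start at each length $i\ge2$. The first words of the first $m$ chains thus have total weight $(1+\lambda(m))/2$. These chains contain all nonempty words of length at most $q$, and exactly $m$ words of each greater length.

The empty word and the $k-2$ shortest words of these chains form a pattern. For this pattern $C\le C_m$ and $D=D_m$, where
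$$C_m=\frac{3+\lambda(m)}2,$$
$$D_m=1+q+m\sum_{i=1}^j2^{-q-i}+b\,2^{-q-j-1}=2+\lambda(m)-\Bigl(m-\frac b2\Bigr)2^{-q-j}.$$
So $\theta=t^k-1$ is at most $\min_m C_m/D_m$. Taking $m=1$ shows that $\theta<1$.

Conversely, start with an optimal pattern, for which $C-\theta D=0$. We modify it without increasing $C-\theta D$, allowing sets that are not closed under prefixes. A segment of $i$ words whose first word has weight $y$ contributes $y\,(1-\theta(2-2^{1-i}))$.

Delete all segments with nonnegative contribution. These include all segments of one word. Some segment remains, because the empty word contributes $1-\theta>0$. Hence the number $m$ of remaining segments satisfies $1\le m\le k/2$.

Move these segments, in order, to the beginnings of the first $m$ chains. No weight $y$ decreases, so $C-\theta D$ does not increase. Now $C=C_m$ and $D\le D_m$. Therefore $C_m-\theta D_m\le0$. ◇

Some values are listed below. For all of these $k$, the bounds of [9] give only $15/8$.

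| $k$ | 4 | 5 | 6 | 7 | 8 | 16 |
|---|---|---|---|---|---|---|
| $t^k$ | 13/7 | 9/5 | 55/31 | 37/21 | 19/11 | 181/109 |
| an optimal $m$ | 1 | 1 | 1 | 2 | 2 | 3 |

The rectilinear plane behaves differently. Theorem 4 of [9] states that $mst\le\frac75s$ there, provided every 4-tree has gain at most its loss. This bound is tight, and larger trees do not improve it.

**Proposition 1** *There is a rectilinear instance with $mst\ge\frac75s$ in which every full tree has gain at most its loss.*

**Proof.** Take the terminals $(-1,0)$, $(0,1)$, $(1,-1)$ and $(2,0)$. Then $mst=7$, and the Steiner points $(0,0)$ and $(1,0)$ give $s\le5$.

An edge has nonpositive gain. For a star with legs $a\le b\le c$, Lemma 1 bounds the drop by $(a+b)+(a+c)$, which is its length plus its loss.

Let $\tau$ span all four terminals, and let $W$ be a witness tree. The length of an edge is the measure of the axis-parallel lines separating its ends. By subadditivity, a line that separates the ends of $w$ links contributes at least $\varphi(w)$ to $\Phi(\tau,W)$.

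The lines that split the terminals form five families of measure 1. Four families cut off one terminal each, and the fifth splits the terminals two against two. The tree $W$ is a path or a star, and in either case it crosses at least two of these five cuts at least twice. Hence $\Phi(\tau)\ge7=\mathrm{drop}(S)$. ◇

## 6 Local Search with k-Trees

Now let $\varphi(w)=H(w)=1+\frac12+\dots+\frac1w$. Then $\delta_i=1/(i+1)$ and $\rho_\infty=\ln4$.

**Corollary 2** *The supremum of $\Phi(\tau)/d(\tau)$ over all trees is $\ln4$. The constant $\gamma$ of [8] equals $\ln 4$.*

**Proof.** The bound $\Phi(\tau)\le\ln4\cdot d(\tau)$ is proved in [4]. Lemma 3 and Theorem 3 give $\Phi(T_n)\ge n\ln4$, while $d(T_n)=n+1$. Taken as an input graph without short edges, $T_n$ is its own unique Steiner tree. ◇

The following algorithm LS$(k,\epsilon)$ is the local search of Traub and Zenklusen [13]. We charge a candidate its actual potential, as is also done in [6], rather than the estimate $\ln4\cdot d(\tau)$.

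The algorithm keeps a list of $k$-trees. Each owns some links between its leaves, and all links together form a spanning tree $M$ of $S$. Loads in a $k$-tree are computed from its own links. The weight of a link is the sum of $d(e)/w(e)$ over its path. Thus the weight of $M$ is the total length of the edges with positive load, and these edges connect $S$.

*Start.* Every edge of the MST is a 2-tree owning one link.

*Step.* Find a $k$-tree $\tau$, with leaf set $z$, maximizing $\mathrm{drop}_M(z)-\Phi(\tau)$. If this value is at most $\eta=\epsilon\cdot mst/(2|S|)$, stop and output a Steiner tree made of edges with positive load. Otherwise delete the links that drop out of $M$ when $z$ is contracted, insert $\tau$ with an optimal witness tree, and repeat.

**Theorem 5** *For fixed $k\ge2$ and $\epsilon>0$, LS$(k,\epsilon)$ runs in polynomial time. Its performance ratio in graphs is at least $\rho_k(H)$ and at most $\rho_k(H)+\epsilon$. Moreover, $\rho_k(H)\le\ln4+1/\lambda(k)$, and*
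$$\rho_k(H)=\ln4+\frac{2-\ln4+o(1)}{\log_2k}.$$

**Proof.** Termination is shown as in [13]. Let $\Psi=\sum H(w(e))d(e)$, summed over the list. Since $H(w)-H(w-i)\ge i/w$, deleting links lowers $\Psi$ by at least their weight. Each insertion step therefore lowers $\Psi$ by more than $\eta$. Initially $\Psi=mst$, so there are at most $2|S|/\epsilon$ such steps. A $k$-tree has at most $k-2$ inner vertices, so all candidates and their witness trees can be enumerated in polynomial time.

At termination, Corollary 1 bounds the output by $\rho_k(H)s+\eta|S|\le(\rho_k(H)+\epsilon)s$. On the instances of Theorem 2, the algorithm stops at once and returns the MST. The estimates for $\rho_k(H)$ are Theorem 3. ◇

The lower bound does not depend on the selection rule. In $G_n$, no insertion of a single $k$-tree into the MST lowers $\Psi$. So the bound holds for every version that starts from the MST and makes only such steps when they lower $\Psi$.

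| $k$ | 3 | 4 | 5 | 6 | 7 | 8 | 16 |
|---|---|---|---|---|---|---|---|
| $\rho_k(H)$ | 11/6 | 7/4 | 46/27 | 5/3 | 415/252 | 215/132 | 313/200 |
| decimal value | 1.833 | 1.750 | 1.704 | 1.667 | 1.647 | 1.629 | 1.565 |
| $(1+1/\lambda(k))\ln4$ | 2.310 | 2.079 | 2.002 | 1.941 | 1.890 | 1.848 | 1.733 |

For each $k$ in the table, an optimal pattern consists of the first $k-1$ words of the list
$$\emptyset,\ 0,\ 1,\ 00,\ 10,\ 000,\ 100,\ 01,\ 11,\ 010,\ 110,\ 0000,\ 1000,\ 0100,\ 1100 .$$
To check this, let $\theta=C/D$ for that pattern. Its nonempty words carry the $k-2$ largest values of $2^{-|v|}\bigl(\theta-\frac1{r(v)+1}\bigr)$, and these values are positive. Only words of length at most 5 need to be compared, since longer words have value below $\theta/64$. Hence no pattern with at most $k-1$ words has $\theta D-C>0$.

## 7 Open problems

The algorithms of [6, 10] go below $\ln4$, which by Corollary 2 no choice of a fixed harmonic witness tree can do. Their exact dependence on the number of terminals handled at once is open. We also do not know whether an algorithm that uses only 4-trees can achieve a ratio below $5/3$ in polynomial time. Theorem 5 shows that LS needs 7-trees for this. Finally, our worst instances are graph metrics, and the value of $t^k$ in the Euclidean plane remains to be determined.

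## References

[1] P. Berman, V. Ramaiyer. *Improved approximations for the Steiner tree problem.* J. Algorithms 17: 381–408, 1994.

[2] S. Beyer, M. Chimani. *Strong Steiner tree approximations in practice.* arXiv:1409.8318.

[3] A. Borchers, D.-Z. Du. *The k-Steiner ratio in graphs.* SIAM J. Comput. 26: 857–869, 1997.

[4] J. Byrka, F. Grandoni, T. Rothvoß, L. Sanità. *Steiner tree approximation via iterative randomized rounding.* J. ACM 60: Article 6, 2013.

[5] M. X. Goemans, N. Olver, T. Rothvoß, R. Zenklusen. *Matroids and integrality gaps for hypergraphic Steiner tree relaxations.* STOC 2012; arXiv:1111.7280.

[6] I. Hajiaghayi, M. Hajiaghayi. *From Steiner forest to Steiner tree: breaking the ln 4 barrier.* arXiv:2612.21415, 2026.

[7] S. Hougardy, H. J. Prömel. *A 1.598 approximation algorithm for the Steiner problem in graphs.* SODA 1999, 448–453.

[8] D. Hyatt-Denesik, A. Jabal Ameli, L. Sanità. *Finding almost tight witness trees.* arXiv:2211.12431.

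[9] M. Karpinski, A. Zelikovsky. *1.757 and 1.267-approximation algorithms for the network and rectilinear Steiner tree problems.* Preprint; our citations refer to this version. See also *New approximation algorithms for the Steiner tree problems*, J. Comb. Optim. 1: 47–65, 1997.

[10] A. Li, J. Zeng, I. Zhang, S. Zhang. *An improved Steiner tree approximation algorithm.* arXiv:2612.27841, 2026.

[11] H. J. Prömel, A. Steger. *A new approximation algorithm for the Steiner tree problem with performance ratio 5/3.* J. Algorithms 36: 89–101, 2000.

[12] G. Robins, A. Zelikovsky. *Tighter bounds for graph Steiner tree approximation.* SIAM J. Discrete Math. 19: 122–134, 2005.

[13] V. Traub, R. Zenklusen. *Local search for weighted tree augmentation and Steiner tree.* SODA 2022; arXiv:2107.07403.
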